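# When Can an Unknown Random Design Be Remedied? Sharp Thresholds for Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Summary**

Kneip and Engel used binning to make one kernel estimator insensitive to an unknown design density at no cost in efficiency. We determine when this can be done for all estimators. The setting is regression on $[0,1]^d$ with standard normal errors, an $s$–Hölder regression function, and a $\gamma$–Hölder design density bounded away from zero.

If $s+\gamma>d/2$, every bounded estimator based on $n$ observations from a known bounded design density has a counterpart for the unknown design, with asymptotically the same bias and no larger variance. The counterpart needs only $1+\varepsilon$ times the observations that rejection sampling would need if the density were known. If $s+\gamma\le d/2$, no constant factor suffices.

Repairing the sample itself, with vanishing error in total variation, is harder. It is possible from $O(n)$ observations if and only if $\max(s,\gamma)>d/2$. For $\gamma>d/2$ it can be done by deleting observations, whatever the law of the responses.

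*Key words and phrases:* random design; binning; design adaptation; double robustness; comparison of experiments.

*AMS Subject Classification:* Primary 62G08; Secondary 62B15, 62C20.

## 1 Introduction

Under a random design the Nadaraya–Watson estimator has a bias that depends on the design density, and the Gasser–Müller estimator has an inflated variance (Chu and Marron, 1991). Local linear fitting avoids both defects asymptotically (Fan, 1993). Kneip and Engel (1994), following Wu and Chu (1992), reached the same goal in another way. They replace the observations by bin averages, which imitate data from a regular design, and pass these to an estimator made for that design.

This recipe does not seem tied to kernel estimators. It suggests that an unknown design might be exchanged for a known one without loss, whatever is to be estimated afterwards. Two lines of research bear on this question.

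The first is asymptotic equivalence. Brown, Cai, Low and Zhang (2002) and Reiß (2008) compare a known random design with white noise. They cover all statistical procedures, but need smoothness $s>d/2$ of the regression function.

The second allows unknown sampling densities and low smoothness, but treats one target at a time. For mean responses and related functionals, Robins et al. (2008, 2009) found that the parametric rate depends on whether the sum of two smoothness indices reaches $d/2$. Treatment effects at a point are studied by Kennedy et al. (2024) and Hou and Li (2026), and the error variance by Aronow and Lopatto (2026). Each of these problems has its own estimator and its own analysis.

We show that the condition $s+\gamma>d/2$ governs all problems with squared error loss at once. Assume normal errors, Hölder smoothness as above, and a design density bounded below. Then one binning construction repairs any bounded estimator, linear or not, without reference to what it estimates. Rates, asymptotic constants and oracle inequalities carry over, up to a factor $1+\varepsilon$ in the sample size and a remainder smaller than any power of $n$. The condition is also necessary.

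The new data that we form in the bins are signed measures. This is unavoidable in general: an actual sample from the known design can be produced from $O(n)$ observations only if $s$ or $\gamma$ exceeds $d/2$ by itself. For instance, let both functions be Lipschitz. For $d=1$ the data can be repaired. For $d=2,3$ every bounded estimator can be repaired, but the data cannot. For $d\ge4$ both fail.

Several ingredients are borrowed. Our signed measures are local versions of doubly robust and higher order influence functions (Robins, Rotnitzky and Zhao, 1994; Robins et al., 2008). Their use in a nonlinear estimator rests on the Fock space identity for Poisson processes (Last and Penrose, 2011) and on the classical fact that contractions lift to Fock space. Successive conditioning on sufficient statistics goes back to O'Reilly and Quesenberry (1973). Theorem 2(b) is a standard type of construction, included to complete the picture, and Theorem 3(a) is a Gaussian version of the bound of Robins et al. (2009). To our knowledge Theorems 1, 2(a), 3(b) and 4 are new.

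Section 2 fixes the notation. Section 3 defines the remedy and states its properties. Section 4 shows that the thresholds are sharp. The proofs are in the Appendix.

## 2 Known and Unknown Designs

We observe independent pairs $(X_i,Y_i)\in[0,1]^d\times\mathbb R$ with

$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,N, \tag{2.1}$$

where the $X_i$ have an unknown density $f$. The law of the sample is $P^N_{m,f}$, with expectation $\mathrm E_{m,f}$.

Fix $s,\gamma>0$ and $R\ge2$, all treated as known. The class $H(s,R)$ consists of the functions on $[0,1]^d$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $R$, those of the highest order being Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $R$. Let $\mathcal D$ be the set of probability densities in $H(\gamma,R)$ that are bounded below by $1/R$.

We would prefer to have $n$ observations from a known design density $q$, for example the uniform one. If $f$ were known, rejection sampling would supply them as soon as $Nf$ exceeds $nq$ by a small margin. This is our benchmark. Substituting an estimate of $f$ does not reproduce it, since that would call for an estimation error of order $o(n^{-1/2})$.

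There are two things one may ask for.

* A *remedy for estimators* assigns to each bounded estimator $T$ under $P^n_{m,q}$ an estimator $T^*$ under $P^N_{m,f}$ whose mean squared error is asymptotically no larger, at every $m$.
* A *remedy for the data* is a randomized transformation of the sample whose output law approaches $P^n_{m,q}$ in total variation, $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

Neither may use $m$ or $f$.

Estimators take values in a separable Hilbert space, and $\mathrm{Var}\,T=\mathrm E\|T-\mathrm ET\|^2$. This covers mean squared error at a point, integrated squared error, and the estimation of functionals. We write $\varphi,\Phi$ for the standard normal density and distribution function, and $\xi(\psi)=\int\psi\,d\xi$ for a signed measure $\xi$.

## 3 The Binned Remedy

Let $T$ be a function of $n$ observations with $\|T\|\le D$. The small constants $\delta,\eta,c_1$, the integers $r,J$ and the width $h$ used below are chosen in the Appendix.

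**Definition 1**

*Step 1: Binning.* Divide $[0,1]^d$ into cubes $B$ of side $b$, where $1/b=\lfloor (N/n^\eta)^{1/d}\rfloor$. Put

$$k=Nb^d,\qquad q_B=\sup_Bq,\qquad \lambda_B=(1+\delta)\,nq_Bb^d .$$

Extend $T$ to finite configurations $\omega$ of points in $[0,1]^d\times\mathbb R$ as follows. Keep each point $(x,y)$ with $x\in B$ with probability $q(x)/q_B$, where $0/0=0$. Draw $n$ survivors without replacement and apply $T$. If fewer than $n$ survive, take the value $0$. Let $F(\omega)$ be the average of the result over this randomization.

*Step 2: New data in each bin.* Let $U$ be the uniform law on $B$. Let $\Pi$ be the projection in $L^2(U)$ onto the polynomials of degree at most $\ell=\lceil\max(s,\gamma)\rceil$, and $K$ its kernel. With $\hat m_B$ the mean of the first $\lceil\delta k/R\rceil$ responses in $B$, put

$$I_n=[-\log n,\log n],\qquad \kappa_0(y)=\varphi(y-\hat m_B)1_{I_n}(y),\qquad \psi_0(x)=\int\psi(x,y)\kappa_0(y)\,dy .$$

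A *batch* consists of $r$ unused observations from $B$. From a batch we form one of two objects. The first is the batch average $\hat\zeta(\psi)$ of $1_{I_n}(Y)\psi(X,Y)-\psi_0(X)$. The second is the operator

$$(\hat L\psi)(x,y)=\hat g\big(K(x,\cdot)\big)\psi(x,y)+\hat g\big((\mathrm{Id}-\Pi)[K(x,\cdot)\psi(\cdot,y)]\big), \tag{3.1}$$

where $\hat g$ is the empirical law of the regressors of the batch minus $U$. The operator $\hat L^h$ is defined likewise, from the projection onto piecewise polynomials on subcubes of side $h$. Put

$$\hat Q=\mathrm{Id}+\sum_{j=1}^J(-1)^j\hat L_1\cdots\hat L_j .$$

Every factor here and below uses its own batch. Define three types of signed measures on $B\times\mathbb R$:

| Type $i$ | $\xi(\psi)$ | $w_i$ |
|---|---|---|
| 0 | $\psi(X,Y)-\psi_0(X)+U(\psi_0)$, for one unused $(X,Y)$ | $1+\delta$ |
| 1 | $\hat\zeta\big((\hat Q-\mathrm{Id})\psi\big)$ | $\delta/(r(J+1))$ |
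| 2 | $-\hat\zeta\big(\hat Q(\hat L^h-\hat L)\hat Q'\psi\big)$, with $\hat Q'$ a new copy of $\hat Q$ | $(b/h)^d\log n$ |

Form an independent Poisson number, with mean $w_i\lambda_B$, of measures of type $i$, and divide each by $w_i$. Type 2 is omitted when $s+\gamma>d/2$.

*Step 3: Applying the estimator.* Let

$$(\nabla_\xi F)(\omega)=\int[F(\omega+\delta_z)-F(\omega)]\,\xi(dz),$$

where $\omega+\delta_z$ is $\omega$ with the point $z$ added. If $\xi_1,\xi_2,\dots$ are the measures from all bins, put

$$S=\Big[\prod_i(\mathrm{Id}+\nabla_{\xi_i})F\Big](\emptyset). \tag{3.2}$$

Set $T^*=S$, unless some bin runs out of observations or $\|S\|>D\exp(n^{c_1})$. In these cases set $T^*=0$.

If the $\xi_i$ were subprobability measures, (3.2) would be the mean of $F$ when each $\xi_i$ contributes at most one random point. Step 3 extends this operation to signed probabilities. We make no claim about its computing time for a general $T$.

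**Assumptions**

(A1) The errors are independent $N(0,1)$ variables, independent of the design, and $m\in H(s,R)$.

(A2) $f\in\mathcal D$.

(A3) The known density $q$ is bounded by $R$, and $Nf(x)\ge(1+\varepsilon)\,nq(x)$ for all $x$, with a fixed $\varepsilon>0$.

No smoothness of $q$ is required. Put

$$a^*=\max\Big\{\frac12+\frac d{4(s+\gamma)},\ \frac d{2(s+2\gamma)}\Big\}.$$

Then $a^*<1$ exactly when $s+\gamma>d/2$. In that case the following theorem applies with $a=1$, and (A3) is the only condition on $N$.

**Theorem 1** *Let $a\ge1$ and $a>a^*$. There are $c>0$ and $n_0$, depending only on $d,s,\gamma,R,\varepsilon,a$, with the following property. For $n\ge n_0$, $N\ge n^a$, and every estimator $T$ with $\|T\|\le D$, there is an estimator $T^*$, not depending on $m$ or $f$, such that under (A1)–(A3)*

(a). $\quad\|\mathrm E_{m,f}T^*-\mathrm E_{m,q}T\|^2\le n^{-c}\,\mathrm{Var}_{m,q}T+D^2e^{-n^c}$,

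(b). $\quad\mathrm{Var}_{m,f}T^*\le(1+n^{-c})\,\mathrm{Var}_{m,q}T+D^2e^{-n^c}$.

Use $\|x+y\|^2\le(1+t)\|x\|^2+(1+1/t)\|y\|^2$ with $t=n^{-c/2}$, and then decrease $c$. It follows that for every target value $\theta$,

$$\mathrm E_{m,f}\|T^*-\theta\|^2\le(1+n^{-c})\,\mathrm E_{m,q}\|T-\theta\|^2+D^2e^{-n^c}. \tag{3.3}$$

The reference design can be chosen from the data, so that (A3) need not be known in advance.

**Corollary 1** *Let $s+\gamma>d/2$, $0<\varepsilon<1$ and $n=\lfloor(1-\varepsilon)N\rfloor$. For each $q\in\mathcal D$ let $T_q$ be an estimator based on $n$ observations, with $\|T_q\|\le D$. For some $c>0$ and all large $N$ there is a single estimator $T^*$ such that, under (A1) and (A2) and for $\|\theta\|\le D$,*

$$\mathrm E_{m,f}\|T^*-\theta\|^2\le(1+N^{-c})\sup_{q\in\mathcal D,\ \|q-f\|_\infty\le\varepsilon}\mathrm E_{m,q}\|T_q-\theta\|^2+D^2e^{-N^c}.$$

In particular, take any bounded target $\theta(m)$ and any subclass of $H(s,R)$. Up to the two remainders, the minimax risk with unknown design is at most the largest known–design minimax risk over $\mathcal D$ at sample size $(1-\varepsilon)N$.

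Under a stronger smoothness condition the data themselves can be repaired.

**Theorem 2** *Let $a\ge1$ and $N\ge n^a$, and assume (A2) and (A3). The following hold for some $c>0$ and all large $n$, uniformly under these assumptions.*

(a). *Suppose $a>d/(2\gamma)$. There is a randomized rule, looking only at the regressors, that selects $n$ of the observations so that their law is within total variation distance $n^{-c}$ of that of an independent sample with design density $q$. The conditional law of $Y$ given $X$ may be arbitrary.*

(b). *Suppose $a>d/(2s)$ and (A1) holds. There is a randomized transformation of the data whose output law is within total variation distance $n^{-c}$ of $P^n_{m,q}$.*

*Neither rule depends on $f$ or on the regression function.*

For $\gamma>d/2$, part (a) performs rejection sampling at almost the benchmark acceptance rate without knowing the density from which it samples.

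## 4 Limits of the Remedy

In this section $q\equiv1$ and the errors are standard normal. Suprema run over $m\in H(s,R)$ and $f\in\mathcal D$. The densities used in the proofs tend uniformly to $1$, so they satisfy (A3) for large $n$ whenever $N\ge(1+2\varepsilon)n$.

**Theorem 3**

(a). *If $s+\gamma<d/2$, then for some $c>0$ and all large $N$,*

$$\inf_{T^*}\sup_{m,f}\ \mathrm E_{m,f}\Big(T^*-\int m\Big)^2\ge c\,N^{-4(s+\gamma)/(2(s+\gamma)+d)} .$$

(b). *Let $s+\gamma=d/2$, $N=O(n)$ and $\theta(m)=\operatorname{sign}\int m$. There are estimators $T_n$ based on $n$ observations, with $|T_n|\le1$, such that*

$$\liminf_{n\to\infty}\ \inf_{T^*}\sup_{m,f}\Big[\mathrm E_{m,f}(T^*-\theta(m))^2-\mathrm E_{m,1}(T_n-\theta(m))^2\Big]>0 .$$

Under the uniform design the mean response, clipped to $[-R,R]$, estimates $\int m$ with risk $O(1/n)$. By (a), inequality (3.3) therefore forces $N\ge c\,n^{1/2+d/(4(s+\gamma))}$. Part (b) rules out (3.3) with $N=O(n)$ on the critical line.

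**Theorem 4** *Let $\bar s=\max(s,\gamma)$ and $N\ge n$. Put*

$$\Delta_n=\inf_{\mathcal K}\sup_{m,f}\mathrm{TV}\big(\mathcal KP^N_{m,f},\,P^n_{m,1}\big),$$

*where $\mathcal K$ runs over all randomized transformations.*

(a). *If $N\le n^a$ for some fixed $a<d/(2\bar s)$, then $\Delta_n\to1$.*

(b). *If $\bar s=d/2$ and $N=O(n)$, then $\liminf\Delta_n>0$.*

The four theorems combine as follows.

| Remedy for | $N=O(n)$ suffices if and only if | Otherwise, infimum of the $a$ for which $N=n^a$ suffices |
|---|---|---|
| estimators | $s+\gamma>d/2$ | $\frac12+\frac d{4(s+\gamma)}$, provided $2(s+\gamma)(s+2\gamma)\ge ds$ |
| the data | $\max(s,\gamma)>d/2$ | $\frac d{2\max(s,\gamma)}$ |

When the proviso in the first row fails, we show only that the exponent lies between the displayed value and $a^*$.

## Appendix

Constants $c,C$ may change from line to line and depend only on the fixed parameters. All $o(1)$ terms are uniform. A quantity is *negligible* if it is at most $\exp(-n^c)$ for large $n$.

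We begin with a reduction common to Theorems 1 and 2. By discarding observations we may assume $N\le\lceil(1+\varepsilon)R^2n^a\rceil$, which preserves (A3). Fix $\delta\le1/20$ with $(1+\delta)/(1+\varepsilon)<1-10\delta$. We have $n^\eta\le k\le2^dn^\eta$, and $k_B=N\int_Bf$ lies in $[k/R,Rk]$. By (A2) and (A3), for large $n$,

$$\lambda_B\le(1-10\delta)k_B,\qquad \sum_B\lambda_B\le2Rn,\qquad b^d\le2^dn^{\eta-a}. \tag{5.1}$$

Outside an event of negligible probability, all bin counts satisfy $N_B\ge(1-\delta)k_B$. We regard the observations in $B$ as the first $N_B$ terms of an infinite i.i.d. sequence drawn from the law of $(X,Y)$ given $X\in B$. These sequences are independent of each other and of the counts.

The *ideal process* is the Poisson process with intensity

$$\lambda(dx,dy)=\sum_B\lambda_B\,U_B(dx)\,\kappa(x,y)\,dy,\qquad \kappa(x,y)=\varphi(y-m(x)).$$

The thinning in Step 1 turns its design intensity into $(1+\delta)nq$. So Step 1, applied to the ideal process, fails with negligible probability and otherwise yields an exact sample from $P^n_{m,q}$. The same holds with any other conditional law in place of $\kappa$.

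**Lemma 1** *Let $\omega$ be a Poisson process with finite intensity $\lambda$. Let $(\xi_i)$ be a Poisson process, with finite intensity $\Lambda$, of signed measures of uniformly bounded total variation. Suppose that for some $\rho<1$ and all bounded measurable $\psi$,*

$$\int\xi\,d\Lambda=(1+e)\lambda,\qquad \lambda(e^2)\le\Delta,\qquad \int\xi(\psi)^2d\Lambda\le\rho\,\lambda(\psi^2). \tag{5.2}$$

*Let $F$ be bounded, put $\mu=\mathrm EF(\omega)$, and define $S$ by (3.2). Then*

$$\|\mathrm ES-\mu\|^2\le(\exp\Delta-1)\,\mathrm{Var}F(\omega),\qquad \mathrm E\|S-\mu\|^2\le\exp\Big(\frac\Delta{1-\rho}\Big)\mathrm{Var}F(\omega).$$

**Proof of Lemma 1.** By summing over coordinates we may take $F$ real. Since (3.2) reproduces constants, we may take $\mu=0$.

The operators $\nabla_\xi$ commute, are linear in $\xi$, and are bounded in the supremum norm. Write $\nabla_z$ when $\xi=\delta_z$. Conditioning on the number of points gives

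$$\mathrm EF(\cdot+\omega)=\exp(\nabla_\lambda)F,\qquad \mathrm E\prod_i(\mathrm{Id}+\nabla_{\xi_i})F=\exp(\nabla_{(1+e)\lambda})F .$$

Put $F_j(z_1,\dots,z_j)=[\nabla_{z_1}\cdots\nabla_{z_j}\exp(\nabla_\lambda)F](\emptyset)$. Define $F_j^*$ in the same way with $(1+e)\lambda$ in place of $\lambda$. Their norms are taken in $L^2(\lambda^j)$.

We use Theorem 1.1 of Last and Penrose (2011): a square integrable function $G$ of a Poisson process with intensity $\nu$ satisfies

$$\mathrm EG^2=\sum_{j\ge0}\frac1{j!}\int(\mathrm E\nabla_{z_1}\cdots\nabla_{z_j}G)^2\,d\nu^j .$$

For $F(\omega)$ this gives $\mathrm{Var}F(\omega)=\sum_j\|F_j\|^2/j!$, with $F_0=0$.

The variable $S$ is square integrable, since it grows at most exponentially in the number of the $\xi_i$. Its $j$-th difference in the directions $\xi_1',\dots,\xi_j'$ has mean $(\xi_1'\otimes\cdots\otimes\xi_j')(F_j^*)$. Apply the identity to $S$, and use the last condition of (5.2) in one variable at a time. This yields

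$$\mathrm ES^2\le\sum_{j\ge0}\frac{\rho^j}{j!}\|F_j^*\|^2. \tag{5.3}$$

Expanding $\exp(\nabla_{e\lambda})$ shows that $F_j^*=\sum_i\frac1{i!}\int F_{j+i}\,d(e\lambda)^i$, where the integral is over the last $i$ variables. Two applications of the Cauchy–Schwarz inequality give

$$\|F_j^*\|^2\le\Big(\sum_{i\ge0}\frac{\Delta^{i/2}}{i!}\|F_{j+i}\|\Big)^2\le\exp\Big(\frac\Delta{1-\rho}\Big)\sum_{i\ge0}\frac{(1-\rho)^i}{i!}\|F_{j+i}\|^2 .$$

Insert this in (5.3). Since $\sum_{i+j=l}\rho^j(1-\rho)^i/(j!\,i!)=1/l!$, the second assertion follows. The first follows by Cauchy–Schwarz from $|\mathrm ES|=|F_0^*|\le\sum_{i\ge1}\Delta^{i/2}\|F_i\|/i!$. $\square$

By the normal tail bound, there is a $c>0$ for which the event

$$\mathcal P=\{|\hat m_B-m(x)|\le n^{-c}\text{ for all }B\text{ and all }x\in B\}$$

has a complement of negligible probability. Given the $\hat m_B$, the measures of Step 2, computed from the infinite sequences, form a Poisson process. For each $n$ their total variations are uniformly bounded.

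**Lemma 2** *Under the assumptions of Theorem 1 one can choose $\eta,J,r,h$ so that, on $\mathcal P$ and for large $n$, this process satisfies (5.2) with $\rho=1-\delta/2$ and $\Delta\le n^{-c}$.*

**Proof of Lemma 2.** Choose $J$ with $(J+1)\min(\gamma,1)\ge s+2\gamma$. If $s+\gamma\le d/2$, then $a>1$, and we take $\eta<a-1$ and $b/h=\lfloor n^{(a-1-\eta)/d}\rfloor$.

Fix a bin. Write $1+g$ for the density with respect to $U$ of the regressors in it. Put $\pi=U\otimes\kappa_0(y)dy$, and write $\kappa=(1+u)\kappa_0$ on $B\times I_n$. On $\mathcal P$ we have $\sup|u|=o(1)$. By the chain rule, each $u(\cdot,y)$ has $s$–Hölder norm at most $(\log n)^C$ on $B$.

The projection $\Pi$, acting in $x$, is bounded in the supremum norm and reproduces polynomials. Taylor's formula therefore gives

$$|g|\le Cb^{\min(\gamma,1)},\qquad |g-\Pi g|\le Cb^\gamma,\qquad |u-\Pi u|\le b^s(\log n)^C. \tag{5.4}$$

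The last two bounds hold with $h$ in place of $b$ for the piecewise projection.

*The mean.* We have $\mathrm E\hat g=gU$ and $\mathrm E\hat\zeta=(1+g)u\,\pi$. By (3.1), the adjoint of $\mathrm E\hat L$ in $L^2(\pi)$ is

$$Gv=(\Pi g)\,v+(g-\Pi g)\,\Pi v .$$

This operator approximates multiplication by $g$ with an error that is a product:

$$gv-Gv=(g-\Pi g)(v-\Pi v). \tag{5.5}$$

Its norm for the supremum norm is at most $Cb^{\min(\gamma,1)}$. Let $G^h$ correspond to $\hat L^h$, and put

$$\mathcal N=\sum_{j=0}^J(-G)^j,\qquad v=\mathcal N\big((1+g)u\big),\qquad e_b=gu-Gu,\qquad e_h=gu-G^hu .$$

By (5.4) and (5.5), $|e_b|\le b^{s+\gamma}(\log n)^C$ and $|e_h|\le h^{s+\gamma}(\log n)^C$.

The batches are independent. Hence types 0 and 1 together contribute the mean $\lambda_B(1+v)\pi$ on $B\times I_n$, while the desired value is $\lambda_B(1+u)\pi$. Since $(1+g)u=(\mathrm{Id}+G)u+e_b$, the sum defining $v$ telescopes:

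$$v=u+\mathcal Ne_b-(-G)^{J+1}u=u+\mathcal Ne_b+O(b^{s+2\gamma}). \tag{5.6}$$

In particular $|v-u|\le b^{s+\gamma}(\log n)^C$.

If type 2 is present, $v$ is replaced by $v-\mathcal N(G^h-G)v$. We have $(G^h-G)u=e_b-e_h$, and (5.5) shows that $G^h-G$ has norm at most $Cb^\gamma$. So by (5.6),

$$
\begin{aligned}
v-\mathcal N(G^h-G)v-u&=\mathcal Ne_h-\mathcal N(G^h-G)(v-u)+O(b^{s+2\gamma})\\
&=O\big((h^{s+\gamma}+b^{s+2\gamma})(\log n)^C\big).
\end{aligned}
$$

Off $B\times I_n$ only type 0 contributes, and there the relative error is $e=g$. The set $\{y\notin I_n\}$ has total $\lambda$–measure at most $Cn\exp(-(\log n)^2/4)$. Apart from this term and powers of $\log n$, (5.1) bounds $\lambda(e^2)$ by

$$
\begin{cases}
nb^{2(s+\gamma)}, & s+\gamma>d/2,\\
nh^{2(s+\gamma)}+nb^{2(s+2\gamma)}, & s+\gamma\le d/2 .
\end{cases}
$$

Here $b^d\le Cn^{\eta-a}$ and $h^d\le Cn^{1+2\eta-2a}$. Since $a\ge1$ and $a>a^*$, either bound is at most $n^{-c}$ if $\eta$ is small.

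*The second moment.* Put $\|\psi\|_\kappa^2=\int\!\!\int\psi^2\kappa\,dy\,dU$ and $\|\psi\|^2=\pi(\psi^2)$. Then $\|\psi\|^2\le(1+o(1))\|\psi\|_\kappa^2$.

For type 0 let $\psi_1(x)=\int\psi(x,y)\kappa(x,y)dy$. If $X$ had law $U$, we would have

$$\mathrm E[\psi(X,Y)-\psi_1(X)+U(\psi_1)]^2=\|\psi\|_\kappa^2-U(\psi_1^2)+U(\psi_1)^2\le\|\psi\|_\kappa^2 .$$

The density $1+g$ costs a factor $1+o(1)$. Also $\int(\kappa_0-\kappa)^2/\kappa\,dy=o(1)$ uniformly in $x$, so $U((\psi_0-\psi_1)^2)=o(1)\|\psi\|_\kappa^2$. Type 0 therefore contributes at most $(1/w_0+o(1))\lambda_B\|\psi\|_\kappa^2$ to $\int\xi(\psi)^2d\Lambda$.

For the other types, $\hat g$ and $\hat\zeta$ are averages of $r$ terms whose means have densities $o(1)$ with respect to $U$ and $\pi$. For fixed $r$, large $n$, and bounded $\chi$ on $B$, this gives

$$\mathrm E\hat g(\chi)^2\le\frac2rU(\chi^2),\qquad \mathrm E\hat\zeta(\psi)^2\le\frac Cr\|\psi\|^2,$$

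with $C$ independent of $r$. The kernel $K$ is symmetric and $\sup_xU(K(x,\cdot)^2)\le C$. For the piecewise projection the bound is $C(b/h)^d$. Since $\mathrm{Id}-\Pi$ is a contraction in $L^2(U)$, (3.1) gives

$$\mathrm E\|\hat L\psi\|^2\le\frac Cr\|\psi\|^2,\qquad \mathrm E\|\hat L^h\psi\|^2\le C(b/h)^d\|\psi\|^2 .$$

Apply these bounds to one factor at a time, conditionally on the others. Before division by $w_i$, a measure of type 1 has $\mathrm E\xi(\psi)^2\le Cr^{-2}\|\psi\|^2$. One of type 2 has $\mathrm E\xi(\psi)^2\le C(b/h)^d\|\psi\|^2$. Summing over types and bins,

$$\int\xi(\psi)^2d\Lambda\le\Big(\frac1{1+\delta}+\frac C{\delta r}+\frac C{\log n}+o(1)\Big)\lambda(\psi^2).$$

For a large fixed $r$ the factor is eventually below $1-\delta/2$. $\square$

**Proof of Theorem 1.** Step 2 uses the pilot observations, plus a sum of at most three Poisson variables multiplied by constants. For type 2 the expected number used is at most $C(b/h)^d\log n\cdot kn/N=o(k)$. So the expected total in $B$ is at most

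$$\delta k_B+(1+2\delta)\lambda_B+o(k)\le(1-6\delta)k_B .$$

By the Poisson tail bound, the probability that some bin runs out is negligible.

Let $\omega$ be the ideal process and $\mu=\mathrm EF(\omega)$. The initial reduction and Jensen's inequality give

$$\|\mu-\mathrm E_{m,q}T\|\le De^{-n^c},\qquad \mathrm{Var}F(\omega)\le\mathrm{Var}_{m,q}T+D^2e^{-n^c}. \tag{5.7}$$

On $\mathcal P$, conditionally on the pilots, Lemmas 1 and 2 give

$$\|\mathrm ES-\mu\|^2\le n^{-c}\,\mathrm{Var}F(\omega),\qquad \mathrm E\|S-\mu\|^2\le(1+n^{-c})\mathrm{Var}F(\omega). \tag{5.8}$$

Choose $c_1$ so small that $\exp(2n^{c_1})P(\mathcal P^c)$ is negligible. Then $\mathcal P^c$ contributes negligibly to the first two moments of $(T^*-\mu)/D$.

By (5.8), $\mathrm E[\|S\|^2;\mathcal P]\le CD^2$. With Markov's inequality this shows that $\mathcal P\cap\{T^*\ne S\}$ has negligible probability. On that event $T^*=0$, so $\|T^*-\mu\|\le D$. By Cauchy–Schwarz, the integral of $\|S\|/D$ over the event is negligible too.

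Thus (5.8) holds unconditionally for $T^*$, with a smaller $c$ and an added term $D^2e^{-n^c}$. Together with (5.7) this proves (a) and (b). $\square$

Averaging $T^*$ over the Poisson numbers keeps its mean and does not increase its variance, so the estimator may be taken nonrandomized.

**Proof of Corollary 1.** The class $\mathcal D$ has a finite $\varepsilon'$–net in the supremum norm. Use $\lfloor\varepsilon N/4\rfloor$ observations for a histogram with a small fixed bin width, and let $\hat q$ be the nearest element of the net. With probability at least $1-e^{-cN}$ we have $\|\hat q-f\|_\infty\le3\varepsilon'$.

For small $\varepsilon'$, the remaining $N'$ observations then satisfy $N'f\ge(1+\varepsilon/4)n\hat q$. Apply (3.3) to $T_{\hat q}$, conditionally on $\hat q$, and project the result onto the ball of radius $D$. Projection does not increase the loss, and it bounds the loss by $4D^2$ on the exceptional event. $\square$

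For Theorem 2, let $t(x)\in\mathbb R^p$ list the nonconstant monomials of degree at most $\ell$. Let $f_\vartheta$ be the density on $[0,1]^d$ proportional to $\exp(\vartheta\cdot t(x))$.

**Lemma 3** *There are $c,c'>0$ such that for all large $N_0$ the following holds. One randomized rule, not depending on $\vartheta$, selects $\lfloor(1-3\delta)N_0\rfloor$ out of $N_0$ independent points with density $f_\vartheta$. For all $|\vartheta|\le c'$, the selected sequence is within total variation distance $e^{-cN_0}$ of an independent uniform sample.*

**Proof of Lemma 3.** Call the points $Z_1,\dots,Z_{N_0}$ and put $S_j=\sum_{i\le j}t(Z_i)$. Let $\mu_\vartheta$ and $\Sigma_\vartheta$ be the mean and the nonsingular covariance matrix of $t(Z_1)$.

We first need a local limit theorem. Uniformly for $|\vartheta|\le1$, the characteristic function of $t(Z_1)$ at $w$ has modulus

* at most $\exp(-c|w|^2)$ near the origin;
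* bounded away from $1$ on compact sets avoiding the origin, because $w\cdot t$ is a nonconstant polynomial;
* at most $C|w|^{-1/\ell}$.

The last bound is van der Corput's estimate for a polynomial phase of degree at most $\ell$ and a $C^1$ amplitude on a bounded convex set (Stein and Wainger, 2001, Proposition 2.1). By Fourier inversion, $S_j$ has a continuous density $p_{j,\vartheta}$ for large $j$, and

$$j^{p/2}p_{j,\vartheta}(j\mu_\vartheta+v)\longrightarrow\det(2\pi\Sigma_\vartheta)^{-1/2} \tag{5.9}$$

uniformly for $|\vartheta|\le1$ and bounded $v$.

The conditional density of $Z_j$ given $S_j=z$ is

$$g_j(x\mid z)=f_\vartheta(x)\,\frac{p_{j-1,\vartheta}(z-t(x))}{p_{j,\vartheta}(z)} .$$

The exponential factors cancel, so this does not depend on $\vartheta$. The map $\vartheta\mapsto\mu_\vartheta$ is a local diffeomorphism at $0$. If $z/j$ is close to $\mu_0$, we may therefore evaluate $g_j$ at the small parameter whose mean is $z/j$. Then (5.9) shows that $g_j(\cdot\mid z)\ge1-\delta$ for large $j$. By Hoeffding's inequality, if $c'$ is small, this holds with $z=S_j$ for all $j>\delta N_0$, except with probability $e^{-cN_0}$.

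Examine the indices $j=N_0,N_0-1,\dots$ as long as $j>\delta N_0$. If $g_j(\cdot\mid S_j)\ge1-\delta$, accept $Z_j$ with probability $(1-\delta)/g_j(Z_j\mid S_j)$. Otherwise declare failure.

Given $S_j$, the points $Z_{j+1},\dots,Z_{N_0}$ and the earlier decisions, $Z_j$ has density $g_j(\cdot\mid S_j)$. So, whatever happened before, a step that does not fail gives a rejection with probability $\delta$ and otherwise an exactly uniform point. If failing steps are replaced by artificial outcomes with this law, the outcomes are i.i.d. Except with exponentially small probability, at least $(1-3\delta)N_0$ of them are acceptances. Take the first $\lfloor(1-3\delta)N_0\rfloor$ accepted points, and select arbitrarily in the exceptional cases. $\square$

**Proof of Theorem 2.** It suffices to produce the ideal process with total variation error $n^{-c}$. Draw independent Poisson numbers $n_B$ with means $\lambda_B$. Outside an event of negligible probability, $n_B\le(1-9\delta)k_B$ for all $B$. Only bins with $n_B>0$ are used. By (5.1), the expected number of observations in them is at most $Cnk$.

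(a). Rescale $B$ to the unit cube and expand $\log f$ by Taylor's formula. The conditional design density is $f_\vartheta(1+O(b^\gamma))$ for some $\vartheta=o(1)$. Replacing it by $f_\vartheta$ costs $O(b^{2\gamma})$ in squared Hellinger distance per observation. The total cost in total variation is therefore at most $C(nk)^{1/2}b^\gamma$.

Apply Lemma 3 with $N_0=N_B$, and retain the first $n_B$ selected points together with their responses. The selection uses only regressors, so the responses keep their conditional laws. Since $a\gamma/d>1/2$, the total error is at most $n^{-c}$ for small $\eta$.

(b). Draw $n_B$ uniform points in $B$. Let $V$ and $W$ be the matrices of values of an $L^2(U)$–orthonormal basis of the polynomials of degree at most $\ell$, at the old and the new points respectively. By Hoeffding's inequality, outside an event of negligible probability,

$$W^\top W\preceq(1-8\delta)k_B\,\mathrm{Id}\preceq V^\top V .$$

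Then $M=W(V^\top V)^{-1}V^\top$ has norm at most $1$. Take as new responses $MY+(\mathrm{Id}-MM^\top)^{1/2}Z$, with $Z$ standard normal.

Given both sets of points, this vector is normal with identity covariance. Since $M$ reproduces polynomials, its mean is within squared distance $CN_Bb^{2s}$ of the values of $m$ at the new points. The total variation error is at most $C(nk)^{1/2}b^s$ plus a negligible term. This is at most $n^{-c}$ for small $\eta$. $\square$

In the remaining proofs the cube is divided into cells of side $h$, with $1/h$ an integer that is chosen anew. Fix a smooth nonzero function $\chi$ supported in the open unit cube, with $0\le\chi\le1$. Its rescaled copy in cell $j$ is $\chi_j$. The constant $c_0$ is small enough that all functions below lie in the required classes.

**Proof of Theorem 3.** Choose $\chi$ with small support. Choose a smooth $\tilde\chi$ supported in the open cube with $|\tilde\chi|\le1$, $\int\tilde\chi=0$, and $\tilde\chi=1$ on the support of $\chi$. Put $\alpha=c_0h^s$ and $\beta=c_0h^\gamma$. Let the $\tau_j$ be independent signs with mean $-\beta$. Consider the two priors

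$$f=1+\beta\sum_j\tau_j\tilde\chi_j,\qquad m=\mp\alpha\sum_j\tau_j\chi_j ,$$

and let $P_\pm$ be the resulting laws of the sample. Since $\gamma<d/2$, we have $h^{d/2}=o(\beta)$. So as $h\to0$,

$$\int m=\pm\alpha\beta\Big(\int\chi\Big)(1+o_P(1)). \tag{5.10}$$

The design has the same law under $P_+$ and $P_-$, and given the design the cells are independent. If cell $j$ contains $N_j$ points $x_i$, the posterior probability $w$ of $\tau_j=1$ satisfies

$$\frac w{1-w}=\frac{1-\beta}{1+\beta}\prod_i\frac{1+\beta\tilde\chi_j(x_i)}{1-\beta\tilde\chi_j(x_i)} .$$

Hence $|2w-1|\le C(N_j+1)\beta$.

Let $Q_\pm$ be the normal laws with means $\pm\alpha(\chi_j(x_i))_i$ and identity covariance. The responses in the cell have law $wQ_-+(1-w)Q_+$ or $wQ_++(1-w)Q_-$. These two laws coincide if $N_j\le1$, because then either $w=1/2$ or $Q_+=Q_-$. In general, with $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, their squared Hellinger distance is at most

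$$(2w-1)^2\int\frac{(dQ_+-dQ_-)^2}{dQ_++dQ_-}\le2(2w-1)^2H^2(Q_+,Q_-)\le C(N_j+1)^3\alpha^2\beta^2 .$$

Each $N_j$ is binomial with mean $Nh^d$. If $Nh^d\le1$, summing over the cells with $N_j\ge2$ and taking expectations gives

$$H^2(P_+,P_-)\le CN^2h^{d+2(s+\gamma)}. \tag{5.11}$$

(a). Take $h$ to be a small multiple of $N^{-2/(d+2(s+\gamma))}$, up to rounding. Then $Nh^d\to0$ and $\mathrm{TV}(P_+,P_-)\le1/2$. Under the equal mixture of the priors, any estimator has the wrong sign with probability at least $1/4$. By (5.10) its risk is at least $c\alpha^2\beta^2$, which is the stated order.

(b). Take $h^d\sim\rho/n$ with a small constant $\rho$. By (5.10), $\sqrt n\int m\to\pm c_2\sqrt\rho$ in probability, where $c_2=c_0^2\int\chi$. Let $v=2\Phi(c_2\sqrt\rho)-1$ and $T_n=v\operatorname{sign}\bar Y$. By the central limit theorem, the average risk of $T_n$ under the uniform design tends to $1-v^2\le1-c\rho$.

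Under the unknown design, the Bayes risk for estimating the label $\pm1$ is

$$1-\frac12\int\frac{(dP_+-dP_-)^2}{dP_++dP_-}\ge1-H^2(P_+,P_-)\ge1-C\rho^2 ,$$

by (5.11). We may assume $|T^*|\le1$, and $\theta(m)$ equals the label with probability tending to one. The average difference of the risks is thus at least $c\rho-C\rho^2-o(1)$. For small $\rho$ this is bounded away from zero. $\square$

**Proof of Theorem 4.** We use a sign guessing problem in the manner of Brown and Zhang (1998), with a penalty for revealing the design. The idea is that the output can match the fine structure of $m$ only by favouring cells that contain observations, and in doing so it inherits the fine structure of $f$.

Put $\nu=\int\chi^2$. With a large constant $A_0$, let

$$A=A_0\big(1+\log(N/n)\big),\qquad 1/h=\lceil(NA^2)^{1/d}\rceil,\qquad \alpha=\min(c_0h^{\bar s},\,n^{-1/3}).$$

For independent fair signs $\sigma_j,\tau_j$, let $m=\alpha\sum\sigma_j\chi_j$ and let $f$ be proportional to $1+\alpha\sum\tau_j\chi_j$.

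We allow the transformation a Poisson input with design intensity $2N(1+\alpha\sum\tau_j\chi_j)$. With probability tending to one this contains at least $N$ points, and $N$ of them chosen at random have law $P^N_{m,f}$. It is therefore enough to prove the lower bound for this input.

For the input $(X_i,Y_i)$ and an output $(X_i',Y_i')_{i\le n}$ define

$$t_j=\sum_i\chi_j(X_i),\qquad z_j=\sum_i\chi_j(X_i)Y_i,\qquad u_j=\sum_i\chi_j(X_i')Y_i',\qquad v_j=1\{u_j\ne0\}.$$

Then $\sum v_j\le n$. Put

$$W=\sum_j(\sigma_ju_j-2A\tau_jv_j),\qquad \mathcal G=\Big\{0.9\,\nu n\le\sum_ju_j^2\le1.1\,\nu n,\ \max_j|u_j|\le n^{1/4}\Big\}.$$

There are polynomially many cells, and their expected counts are bounded. So with probability tending to one, all cell counts of the input, and of a genuine sample from $P^n_{m,1}$, are at most $n^{1/8}$.

*A genuine sample.* Given the signs and the design, the $u_j$ are independent $N(\alpha\sigma_jw_j,w_j)$ variables, where $w_j=\sum_i\chi_j(X_i')^2$. Since $\sum w_j/n\to\nu$ in probability, Chebyshev's inequality and the normal tail bound give $P(\mathcal G)\to1$.

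Given the sample, all signs are independent, $\sigma_j$ has mean $\tanh(\alpha u_j)$, and $\tau_j$ has mean $0$. So on $\mathcal G$, for large $n$,

$$\mathrm E(W\mid\text{sample})=\sum_ju_j\tanh(\alpha u_j)\ge0.8\,\alpha\nu n. \tag{5.12}$$

*A transformed sample.* Condition on the signs and on an input design with cell counts at most $n^{1/8}$ and total count at most $3N$. Then $z_j^2\le t_j(|Z_j|+1)^2$ for independent standard normal $Z_j$.

The first two moments of $((|Z_j|+1)^2-A)_+$ are at most $Ce^{-A/4}$, and $Ne^{-A/4}\le ne^{-A_0/4}$ if $A_0\ge4$. Hence $\sum_jt_j((|Z_j|+1)^2-A)_+$ has mean at most $Cne^{-A_0/4}$ and variance at most $Cn^{9/8}$. For large $A_0$ it follows that, with probability tending to one,

$$\sum_j(z_j^2-At_j)_+\le0.05\,\nu n,\qquad \max_j|z_j|\le n^{1/4},\qquad \max_jt_j\le n^{1/8}. \tag{5.13}$$

Given the input, the output carries no further information about the signs. Given both, the signs are therefore independent, and $\sigma_j$ has mean $\tanh(\alpha z_j)$. On (5.13), $\tau_j$ has mean

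$$\tanh\Big(\sum_i\operatorname{artanh}\big(\alpha\chi_j(X_i)\big)-2N\alpha h^d\!\int\chi\Big)\ge\frac{\alpha t_j}2-\frac{2\alpha}{A^2}.$$

Use $|u_jz_j|\le u_j^2/4+v_jz_j^2$ and take $A_0\ge80/\nu$. On $\mathcal G$ and (5.13) we obtain

$$\mathrm E(W\mid\text{input, output})\le\alpha\Big(\frac14\sum_ju_j^2+\sum_j(z_j^2-At_j)_++\frac{4n}A\Big)\le0.4\,\alpha\nu n. \tag{5.14}$$

*Comparison.* In both cases, on the stated events, $W$ is conditionally a sum of independent terms of size $O(n^{1/4})$. Its conditional variance lies between $cn$ and $CA^2n$. Apply the Berry–Esseen theorem with (5.12) and (5.14) to the event $\mathcal G\cap\{W>0.6\,\alpha\nu n\}$. Its probability is at least $\Phi(c\alpha\sqrt n/A)-o(1)$ for a genuine sample, and at most $\Phi(-c\alpha\sqrt n/A)+o(1)$ for a transformed one.

For fixed signs this event depends only on the output. Averaging over the signs therefore gives

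$$\Delta_n\ge2\Phi\big(c\,\alpha\sqrt n/A\big)-1-o(1).$$

In case (a), $A=O(\log n)$ and $a\bar s/d<1/2$, so $\alpha\sqrt n/A\to\infty$. In case (b), $A$ is bounded and $\alpha\sqrt n$ is bounded away from zero. $\square$
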